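# Near-optimal equal-weight quadrature on weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut discrepancy is the worst-case integration error of a sampling rule over graph signals of unit total variation. We ask how closely the best equal-weight rule can be approached when a finite connected weighted graph, a target measure and the number of points are all given. The optimum is determined within a factor 3 by a convex relaxation that imposes integrality on one cut at a time. For rational data, a deterministic algorithm finds a rule within a factor $3+\varepsilon$ of the optimum, in time polynomial in the input length and $1/\varepsilon$. Both results allow integer bounds on the multiplicity of each vertex. Achieving any factor below $3/2$ is NP-hard, already for the uniform measure on unweighted graphs of maximum degree seven. The rounding step adapts the modulo-orientation method of Lovász, Thomassen, Wu and Zhang.

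## 1 Classical equal-weight rounding

On the unit interval, the midpoint rule is the best equal-weight rule for functions of bounded variation. On a path with target measure $\mu$, the best $m$-point rule rounds each partial sum of $m\mu$ to a nearest integer. This works because the roundings for different edges never conflict.

On a general graph they do. Let $G=(V,E,w)$ be connected, with positive weights and $n\ge2$ vertices. For $\eta\in\mathbb R^V$ of total mass zero, put
$$D(\eta)=\max_{\varnothing\ne S\subsetneq V}\frac{|\eta(S)|}{w(\partial S)}.$$
The graph Koksma–Hlawka theorem [1, Theorem 3.2 and Corollary 3.3] identifies $D(\nu-\mu)$ with the largest integration error of $\nu$ over signals of total variation at most one. The fixed-budget design of [1, Theorem 4.2] comes with an upper bound on this error. It is natural to ask for a comparison with the *best* design.

> Given $G$, $\mu$ and $m$, what determines the least cut discrepancy of an $m$-point design, and can a comparable design be found efficiently?

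Three natural approaches each lose a factor of order $n$. In the examples, $x=m\mu$, the vector $y$ lists the multiplicities, and the error is $D(y-x)$.

* **Rounding by largest remainders, as in [1].** On a path of even order with $x\equiv1/2$, this rule may select the first half of the path, with error $n/4$. Alternate vertices give error $1/2$.
* **Guarantees in terms of the minimum cut $\lambda$.** Modulo orientations [2, 3] and thin trees [4] give error $O(1/\lambda)$. Join two copies of $K_p$, with $p$ even, by one edge. Put $x=1/2\pm1/p$ at its ends and $x=1/2$ elsewhere. Then $\lambda=1$, but the optimum is at most $1/p$.
* **The lower bound $\max_S\operatorname{dist}(x(S),\mathbb Z)/w(\partial S)$.** It is exact on paths. On $K_n$ with uniform $\mu$ and $m=1$ it is at most $2/n^2$, while every design has error at least $1/n$.

The third approach can be repaired by requiring the different cuts to share one fractional flow. Section 2 defines the resulting relaxation, and Sections 3–4 develop the tools for rounding it. We then prove the following.

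(i) The relaxation determines the optimum within a factor 3 (Theorem 5.1).

(ii) For rational data, a design within a factor $3+\varepsilon$ can be found in polynomial time (Theorem 5.2).

(iii) No factor below $3/2$ is achievable in polynomial time unless P = NP (Theorem 6.1).

The best ratio we can extract from earlier work for general targets is $O(\log n\sqrt{\log\log n})$, using [5]. Section 7 gives the comparison.

## 2 Designs, flows, and the single-cut relaxation

Fix integer vectors $0\le\ell\le h$ with $\ell(V)\le m\le h(V)$. A *design* is a vector $y\in\mathbb Z^V$ with $\ell\le y\le h$ and $y(V)=m$. Taking $\ell\equiv0$ and $h\equiv m$ gives the unrestricted problem. Other choices forbid repetitions, exclude vertices, or retain points already sampled. With $x=m\mu$, set
$$\mathrm{OPT}=\min_y D(y-x).$$
The least cut discrepancy is therefore $\mathrm{OPT}/m$.

Orient $E$ arbitrarily and let $B$ be the incidence matrix, so that $B^Tq$ is the net inflow of $q\in\mathbb R^E$. Write
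$$Q_t=\{q:|q_e|\le tw_e\text{ for all }e\}.$$
Flow–cut duality [1, Proposition 3.1] states that
$$D(\eta)\le t\iff \eta=B^Tq\text{ for some }q\in Q_t.\tag{1}$$
For a real number $a$, let $\|a\|$ denote its distance to $\mathbb Z$.

**Definition 2.1 (Single-cut relaxation).** For $S\subseteq V$, let
$$C_t(S)=\operatorname{conv}\{q\in Q_t:(x+B^Tq)(S)\in\mathbb Z\}.$$
Define
$$P_t=\Big\{q\in\bigcap_{S\subseteq V}C_t(S):\ \ell\le x+B^Tq\le h\Big\},\qquad t_*=\inf\{t\ge0:P_t\ne\varnothing\}.$$

The sets $P_t$ increase with $t$, and (1) gives $t_*\le\mathrm{OPT}$. The next lemma is the source of the constant 3.

**Lemma 2.2 (A fractional cut has spare capacity).** Let $q\in C_t(S)$ and $z=x+B^Tq$. If $z(S)\notin\mathbb Z$, then
$$\sum_{e\in\partial S}(3tw_e-|q_e|)\ge1+\|z(S)\|.$$

*Proof.* Write $z(S)=j+\theta$, with $j\in\mathbb Z$ and $0<\theta<1$. Represent $q$ as a convex combination as in Definition 2.1. Group the flows giving $S$ mass at most $j$, and those giving it mass at least $j+1$. This places $q$ on a segment in $Q_t$ along which the mass of $S$ covers $[j,j+1]$. Hence some vector $g$ satisfies
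$$(B^Tg)(S)=1,\qquad q-\theta g\in Q_t,\qquad q+(1-\theta)g\in Q_t.$$
The last two conditions imply
$$|g_e|\le2tw_e,\qquad |q_e|+\min(\theta,1-\theta)|g_e|\le tw_e.$$
Adding gives $3tw_e-|q_e|\ge(1+\|z(S)\|)|g_e|$. Finally, $(B^Tg)(S)=1$ implies $\sum_{e\in\partial S}|g_e|\ge1$. ∎

## 3 Fractional cuts of small capacity

Let $u\ge0$ be a vector of edge capacities, and let $z\in\mathbb R^V$ have integral total mass. Call $S$ *fractional* if $z(S)\notin\mathbb Z$. Lemma 2.2 leads to the condition
$$u(\partial S)\ge1+\|z(S)\|\quad\text{for every fractional }S.\tag{2}$$
Other cuts may be arbitrarily small, so listing the near-minimum cuts of the graph does not test (2). This section supplies a test. All running-time statements assume rational data.

**Lemma 3.1 (Light cuts).** Fix $\kappa>0$, and call a cut *light* if its capacity is below $\kappa$. Partition $V$ into classes of vertices that no light cut separates. One can compute in polynomial time at most $n-1$ light cuts whose $z$-masses, together with $z(V)$, determine the class masses. Moreover, the following are equivalent: these cuts have integral mass; all classes have integral mass; all light cuts have integral mass.

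*Proof.* Take the cuts defined by the edges of weight below $\kappa$ in a Gomory–Hu tree [6]. Removing those edges leaves exactly the classes. The complement of a class is a disjoint union of shores of the selected cuts. Every light cut is a union of classes. ∎

**Lemma 3.2 (A short list of cuts).** Suppose every fractional set has capacity at least $\kappa>0$. In polynomial time one can compute a list of sets with the following property. For every $S$ with $u(\partial S)<3\kappa/2$ and every $X\subseteq V$ with $|X|\le4$, some listed set $S'$ satisfies
$$S'\cap X=S\cap X,\qquad z(S')\equiv z(S)\pmod1,\qquad u(\partial S')\le u(\partial S).$$

*Proof.* The sets of integral mass include $V$ and are closed under complements and disjoint unions. Thus the indicator of the fractional sets is a proper function in the sense of Goemans and Williamson [7].

For any nonnegative edge costs, their algorithm finds a forest crossing every fractional cut. Its cost is at most twice that of any $\xi\ge0$ having $\xi(\partial S)\ge1$ on all fractional cuts. Given such an algorithm and such a $\xi$, the theorem of Carr and Vempala [8] produces in polynomial time a convex combination of these forests dominated by $2\xi$. Apply it to $\xi=u/\kappa$.

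If $u(\partial S)<3\kappa/2$, one forest $F$ in the combination has at most two edges in $\partial S$. Every component of $F$ has integral mass, since no edge of $F$ leaves it.

Enumerate a forest, at most two of its edges, the sides containing their endpoints, and the sides containing at most four further vertices. For each consistent choice, contract the other forest edges and list a minimum cut respecting the prescribed sides. There are polynomially many choices.

The choice describing $F,S,X$ yields a set $S'$ that agrees with $S$ on $X$ and has no greater capacity. The integer-valued function $1_{S'}-1_S$ is constant on each component of $F$. Hence $z(S')-z(S)$ is an integer. ∎

**Corollary 3.3 (Testing the cut condition).** In polynomial time one can either verify (2) or find a set violating it.

*Proof.* Lemma 3.1 with $\kappa=1$ finds a fractional set of capacity below one if there is any. If there is none, apply Lemma 3.2. A violating set has capacity below $3/2$, so its representative in the list also violates (2). ∎

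## 4 A rounding theorem for cuts

We now show that (2) suffices for rounding, beginning with a discrete version. The argument follows Lovász, Thomassen, Wu and Zhang [2], including the edge replacement in its last case. Controlling the individual excesses is an idea of Hasanvand [3]. We give the whole proof because we need this exact hypothesis and a polynomial running time.

### 4.1 Orientations with prescribed residues

Let $N=2k$, with $k\ge2$. Let $H$ be a loopless multigraph, and write $d(A)$ for the number of edges leaving $A$. Let $b$ be an integer vector on its vertices, with $b(v)\equiv d(v)\pmod2$ and total sum divisible by $N$. Define
$$\rho(A)=\operatorname{dist}(b(A),N\mathbb Z),\qquad s(A)=d(A)-\rho(A).$$
Both functions are invariant under complementation, and $s(A)$ is even.

Call $A$ *active* if $\rho(A)>0$. The pair $(H,b)$ is *admissible* if $s(A)\ge N-2$ for every active set. An active set attaining equality is *tight*. Given an orientation, let $\operatorname{ex}(v)$ be indegree minus outdegree. A vertex is *balanced* if $N$ divides $b(v)+\operatorname{ex}(v)$.

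**Proposition 4.1 (Balanced orientations).** Every admissible pair has an orientation in which every vertex is balanced and satisfies $|\operatorname{ex}(v)|<N$. It can be found in time polynomial in $N$ and the size of $(H,b)$, with parallel edges counted separately.

*Proof.* We prove a rooted statement: if $r$ is a tight vertex, then any orientation of its edges that balances $r$ extends as required.

To deduce the proposition, add two new vertices $r,r'$ and $N-1$ edges directed from $r$ to $r'$. Set $b(r)=-1$ and $b(r')=1$. Then $r$ is tight and balanced. Admissibility persists because $s(A\cup\{r'\})\ge s(A)+N-2\ge N-2$ for every old set $A$.

In a rooted instance, let $U$ be the set of vertices other than $r$. It suffices to check admissibility on subsets of $U$, and $U$ itself is tight. Call $A\subseteq U$ *intermediate* if $2\le|A|<|U|$. We use two observations.

(a) A balanced tight vertex automatically has $|\operatorname{ex}(v)|<N$. Indeed, $|\operatorname{ex}(v)|\equiv\pm\rho(v)\pmod N$ and $|\operatorname{ex}(v)|\le d(v)<N+\rho(v)$.

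(b) To *commit* a directed edge $v\to v'$, delete it, decrease $b(v)$ by one and increase $b(v')$ by one. To *pad* with an edge is the inverse operation. Both preserve $b+\operatorname{ex}$ and the parity condition. Committing lowers $s(A)$ by at most two, and leaves it unchanged when it lowers $\rho(A)$. Padding never lowers $s(A)$.

If $|U|=1$, every edge is already oriented, and both vertices are balanced and tight. Otherwise perform the first available step below and recurse.

**Step 1: an intermediate set $A$ is tight.** Contract $A$ and solve the resulting admissible instance. This orients $\partial A$. Next, in the present graph, contract the complement of $A$ to a new root. That root is tight and balanced, so the second instance can also be solved. Combine the two orientations.

**Step 2: some $v\in U$ is not tight.** If $d(v)=0$, then $v$ is inactive and can be deleted. Otherwise $d(v)\ge s(v)\ge2$. Since Step 1 is unavailable, every tight cut isolates a single vertex.

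Suppose $v$ has distinct neighbors $a,a'$. Replace edges $av,va'$ by one edge $aa'$, retaining the prescribed direction at $r$ if relevant. Each cut loses zero or two edges, and only the degree of $v$ changes. The instance therefore remains admissible, with a tight root. An orientation of $aa'$ gives a directed path through $v$ with the same excesses.

Suppose instead that $a$ is the only neighbor of $v$. Then $a$ is not tight. Otherwise
$$s(\{a,v\})\le s(a)-s(v)<N-2,$$
so $\{a,v\}$ would be inactive. This would give $\rho(v)=\rho(a)>0$ and $s(v)\le s(a)$, making $v$ tight. In particular, $a\ne r$. Delete two parallel edges $av$, which preserves admissibility, and later orient them oppositely.

In the remaining steps every vertex is tight. By (a), it now suffices to find any extension balancing the present instance.

**Step 3: some nonempty $A\subseteq U$ has $d(A)\le N-2$.** Choose an inclusion-minimal such set. It is inactive, hence intermediate, and $d(A)$ is even. Contract $A$ and solve. Then contract its complement to a balanced root, as in Step 1.

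Every nonempty proper subset of $A$ has $s\ge N-2$, by admissibility if it is active and by minimality otherwise. Pad the new root with pairs of opposite parallel edges until its degree is $N-2$, and then with one more edge. It becomes tight, and (b) shows that the instance is admissible. Solve it and remove the padding.

If Steps 1–3 are unavailable, every intermediate set has $s\ge N$. Also, $H[U]$ is connected: a partition $U=A\sqcup A'$ with no crossing edge would give
$$N-2=s(U)\ge s(A)+s(A')\ge2(N-2).$$
Each remaining step commits at most one edge, so intermediate sets retain $s\ge N-2$. We need only check the singletons and $U$. Residues below are taken in $\{0,\dots,N-1\}$.

**Step 4: an edge $vv'$ in $H[U]$ has residues $b(v)\in[1,k]$ and $b(v')\in[k,N-1]$.** Direct it from $v$ to $v'$ and commit it. Both $\rho(v)$ and $\rho(v')$ decrease, so the values of $s$ at these vertices do not change. The root is unaffected.

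**Step 5: none of the above applies.** By connectedness, the residues on $U$ lie all in $[1,k-1]$ or all in $[k+1,N-1]$. Negating $b$ and reversing directions if necessary, assume the former. Let $\beta\ne0$ be the residue of $b(U)$.

* *Suppose $\beta>k$.* Pad with an edge $r\to v$, for any $v\in U$. Both $d(U)$ and $\rho(U)$ increase by one, so the root remains tight. Now $s(v)=N$.

* *Suppose $\beta\le k$ and there is an edge $v\to r$.* Commit it. Both $\rho(v)$ and $\rho(U)$ decrease, so $s(v)$ and $s(U)$ are unchanged. If $\beta\ge2$, the root remains tight. If $\beta=1$, also pad with an edge $r\to v'$, where $v'\in U\setminus\{v\}$. This makes the root tight again and gives $s(v')=N$.

* *Suppose $\beta\le k$ and all root edges point into $U$.* Balance at $r$ gives
$$0\equiv\beta+d(U)=N-2+2\beta\pmod N,$$
so $\beta=1$. Commit one edge $r\to v$, and pad with $k-1$ edges $v\to r$. This increases $b(v)$ by $k$ and increases both degrees by $k-2$. If $\rho_0$ is the old value of $\rho(v)$, the new values are
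$$s(v)=N-4+2\rho_0\ge N-2,\qquad \rho(U)=k-1,\qquad s(U)=N-2.$$
The residue of $v$ now exceeds $k$, so $v$ and any neighbor in $U$ satisfy the condition of Step 4.

After Step 5, either one of Steps 1–4 is available, or $\beta\le k$ has decreased by one. Hence Step 5 occurs at most $k$ times consecutively.

It remains to bound the work. Steps 1 and 3 divide $|U|-1$ into two positive parts. They also distribute the edges of $H[U]$ between the two subinstances, counting only edges that avoid their roots. Steps 2 and 4 reduce the number of vertices or edges of $H[U]$, and Step 5 changes neither. The total number of steps is therefore polynomial. A tight root always has degree below $3k$.

The set in Step 3 is found by repeated minimum-cut computations. For Step 1, apply Lemma 3.2 to $H$ with unit capacities, $z=b/N$ and $\kappa=N-1$. A tight set has $d(A)\le3k-2<3\kappa/2$. If it is intermediate, let $X$ consist of $r$, two vertices of $A$, and one of $U\setminus A$. Its representative in the list is again tight and intermediate. ∎

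### 4.2 Real capacities

**Theorem 4.2 (Cut rounding).** If $z(V)\in\mathbb Z$ and (2) holds, there is a vector $y$ with $y(v)\in\{\lfloor z(v)\rfloor,\lceil z(v)\rceil\}$ and
$$|y(S)-z(S)|\le u(\partial S)\qquad(S\subseteq V).\tag{3}$$
For rational data, such a rounding with right-hand side $(1+\varepsilon)u(\partial S)$ can be found in time polynomial in the input length and $1/\varepsilon$.

*Proof.* Replace each $u_e$ by $\min(u_e,3/2)$, which preserves (2). Fix $0<\varepsilon\le1$, and put
$$k=\lceil(n+|E|)/\varepsilon\rceil,\qquad N=2k.$$
Form the classes of Lemma 3.1 with $\kappa=1$. Each has integral mass. We can therefore round every $kz(v)$ to an adjacent integer $kz'(v)$ while preserving all class sums. If $S$ is a union of classes, then $z'(S)=z(S)$. Otherwise $u(\partial S)\ge1$ and $|z'(S)-z(S)|\le n/k$. In both cases,
$$|z'(S)-z(S)|\le\varepsilon u(\partial S).\tag{4}$$

Let $H$ contain $2\lfloor(1+\varepsilon)ku_e\rfloor$ copies of $e$, and put $b=Nz'$. All degrees and all entries of $b$ are even. An active set $S$ splits a class. Thus $u(\partial S)\ge1+\|z(S)\|$, whether or not $z(S)$ is integral. Consequently,
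$$d(S)\ge N+N\|z(S)\|+\varepsilon N-2|E|\ge N+\rho(S)+\varepsilon N-2|E|-2n\ge N+\rho(S).$$

Apply Proposition 4.1 and set $y=(b+\operatorname{ex})/N$. This vector is integral and $|y(v)-z'(v)|<1$. Since $\lfloor z(v)\rfloor\le z'(v)\le\lceil z(v)\rceil$, it is a rounding of $z$. Moreover,
$$|y(S)-z'(S)|\le d(S)/N\le(1+\varepsilon)u(\partial S).$$
Together with (4), this proves (3) with the factor $1+2\varepsilon$. The multigraph has $O(k|E|)$ edges, so halving $\varepsilon$ gives the algorithmic claim. As there are only finitely many roundings, letting $\varepsilon\to0$ proves (3). ∎

## 5 Near-optimal equal-weight designs

**Theorem 5.1 (Single cuts determine the optimum).** For every finite connected weighted graph, target measure, budget and feasible integer multiplicity bounds,
$$t_*\le\mathrm{OPT}\le3t_*.$$

*Proof.* The first inequality was noted after Definition 2.1. For the second, take $t>t_*$ and $q\in P_t$. Set
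$$z=x+B^Tq,\qquad u_e=3tw_e-|q_e|.\tag{5}$$
Lemma 2.2 gives (2), so Theorem 4.2 supplies a rounding $y$. It satisfies $y(V)=m$, and it obeys the multiplicity bounds because they are integers. For every $S$,
$$|y(S)-x(S)|\le u(\partial S)+\sum_{e\in\partial S}|q_e|=3t\,w(\partial S).$$
Let $t\downarrow t_*$. ∎

The algorithm does not need to decide membership in $P_t$. At each trial flow it either rounds or finds a violated constraint.

**Theorem 5.2 (Polynomial-time near-optimal designs).** For rational $w,\mu$ and $\varepsilon>0$, a deterministic algorithm finds a design with
$$D(y-m\mu)\le(3+\varepsilon)\,\mathrm{OPT}.$$
Its running time is polynomial in $1/\varepsilon$ and the binary length of $(G,\mu,m,\ell,h)$.

*Proof.* Fix a rational $t>0$. We describe a procedure that either proves $P_t$ empty or returns a design of error at most $3(1+\varepsilon)t$.

We use two standard results [9, Chapter 6] about rational polytopes defined by inequalities of polynomial bit length. Linear optimization and separation are polynomially equivalent. Also, the ellipsoid method decides emptiness with polynomially many separation queries.

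Each $C_t(S)$ is the convex hull of finitely many slices of a box. Its vertices, and hence its defining inequalities, have polynomial bit length. We can optimize over it as follows. The maximum of a linear function on the slice $(x+B^Tq)(S)=j$ is concave in the real parameter $j$. It suffices to optimize over $Q_t$ and inspect the two integers adjacent to an optimal $j$. If neither slice is feasible, then $C_t(S)$ is empty. Thus we can separate over $C_t(S)$ for any given $S$.

Run the ellipsoid method on $P_t$. At a queried point $q$, first check the box constraints and the multiplicity bounds. If they hold, define $z,u$ by (5) and apply Corollary 3.3.

* If some $S$ violates (2), Lemma 2.2 shows that $q\notin C_t(S)$. Return a hyperplane separating $q$ from $C_t(S)$, and hence from $P_t$.
* If (2) holds, stop and apply the algorithm of Theorem 4.2. The calculation in Theorem 5.1 bounds the error by $3(1+\varepsilon)t$.

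Every answer given before stopping is a valid separation. The procedure therefore has the claimed outcome, and it returns a design whenever $t\ge\mathrm{OPT}$.

If $x$ is itself a design, output it. Otherwise let $\Delta$ be a common denominator of its entries. Then
$$\frac1{\Delta\,w(E)}\le\mathrm{OPT}\le\frac m{\min_ew_e}.$$
Start with the lower endpoint, and multiply $t$ by $1+\varepsilon$ until a design is returned. This takes polynomially many trials and gives error at most $3(1+\varepsilon)^2\,\mathrm{OPT}$. Rescale $\varepsilon$. ∎

At the price of a factor 4, there is a simpler description of the optimum.

**Corollary 5.3 (A maximum-flow test).** Given $t>0$, ask whether some real vector $z$ satisfies
$$\ell\le z\le h,\qquad z(V)=m,\qquad D(z-x)\le t,$$
and has $z(S)\in\mathbb Z$ whenever $w(\partial S)<1/(2t)$. If not, then $\mathrm{OPT}>t$. If so, then $\mathrm{OPT}\le4t$. The question is decided by one Gomory–Hu tree and one feasible-flow computation.

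*Proof.* A design of error at most $t$ passes the test. Conversely, if $z$ passes, then $u=3tw$ gives every fractional cut capacity at least $3/2$. Theorem 4.2 rounds $z$ at an additional cost of at most $3t$.

Apply Lemma 3.1 to $w$ with $\kappa=1/(2t)$. For each listed cut, at most one integer lies within $tw(\partial S)$ of $x(S)$. Either the test fails, or these integers fix all class masses. Add one sink per class with that demand, and join each member $v$ to it by an arc with bounds $[\ell(v),h(v)]$. With supplies $x$ and edge capacities $tw$, what remains is a feasible-flow problem. ∎

**Remark 5.4 (The relaxation can lose a factor 2).** Take the unrestricted problem on $K_n$, with $n$ even and $x\equiv1/2$. At $t=1/(2n-2)$, every nontrivial cut can carry $1/2$ in either direction, so $0\in P_t$. Every design omits some set of $n/2$ vertices, which gives $\mathrm{OPT}\ge1/n$. Hence the constant in Theorem 5.1 cannot be reduced below 2.

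## 6 A limit on efficient approximation

**Theorem 6.1 (Hardness below 3/2).** Consider connected simple unweighted graphs of even order and maximum degree seven, with uniform $\mu$, budget $m=n/2$ and unrestricted multiplicities. It is NP-hard to distinguish $\mathrm{OPT}\le1/6$ from $\mathrm{OPT}\ge1/4$.

*Proof.* We reduce from positive 2-in-4 satisfiability, in which each constraint lists four variable occurrences and requires exactly two to be true. This problem is NP-complete by Schaefer's theorem [10]. A constraint on two old and two fresh variables can always be satisfied, so we may assume the formula is connected. Duplicating constraints ensures that every variable occurs at least twice.

For a variable with $p$ occurrences, make a cycle of length $2p$, with vertices labeled alternately even and odd. Attach to each cycle vertex a new neighbor, its *port*, carrying the same label. Assign one even and one odd port to each occurrence.

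For each constraint and each label, add two copies of $K_{3,3}$, called *blocks*. Join one chosen vertex of each block to the four corresponding ports. The chosen vertices have degree seven, and all other vertices have degree three. Here $x\equiv1/2$.

Suppose the formula is satisfied. Give the even ports of a variable its truth value, and the odd ports the opposite value. Give each cycle vertex the value opposite to its port, and color each block properly with 0 and 1. Call this vector $y$.

Send $1/6$ along every edge. A port–block edge points toward the port exactly when that port has value 1. Every other edge points from value 0 to value 1. At a chosen block vertex, the four port flows cancel. Thus $B^Tq=y-x$, so $y$ is a design of error at most $1/6$.

Conversely, suppose $D(y-x)<1/4$. At a vertex of degree three, $|y(v)-1/2|<3/4$, so $y(v)\in\{0,1\}$. Moreover,
$$|S|\text{ even and }|\partial S|=4\quad\Longrightarrow\quad y(S)=|S|/2,\tag{6}$$
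because the difference is an integer of absolute value below one.

Apply (6) to adjacent cycle vertices, and to each cycle vertex together with its port. It follows that all even ports of a variable have the same value. Next apply (6) to each block, and to the union of four corresponding ports with their two blocks. Subtracting shows that exactly two of those ports have value 1. The even ports therefore define a satisfying assignment. ∎

## 7 Interpretation and remaining questions

Checking each cut separately can underestimate the best integration error by a factor of order $n$. Requiring those checks to agree on an average flow reduces the loss to 3. The reason is Lemma 2.2: an average of flows with different integral totals leaves capacity unused, in just the amount that the rounding condition requires beyond its constant term.

Total unimodularity of the incidence matrix does not explain this by itself. Let $M$ be a fundamental-cycle matrix of a graph $\Gamma$, which is also totally unimodular. The least $\|q\|_\infty$ making $M(q+\tfrac12\mathbf1)$ integral is $1/2-1/\chi_c(\Gamma)$, where $\chi_c$ is the circular chromatic number. This is at most $1/(4j+2)$ if $\Gamma$ maps homomorphically to $C_{2j+1}$, and it exceeds $1/6$ if $\Gamma$ is not 3-colorable. Distinguishing these cases is NP-hard for each fixed $j$ [11]. That problem therefore has no constant approximation ratio unless P = NP.

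Two constants remain undetermined.

1. The worst-case ratio $\mathrm{OPT}/t_*$ lies between 2 and 3.
2. Assuming P ≠ NP, the threshold for polynomial-time approximation lies between $3/2$ and 3.

The closest earlier results come from flow theory. For a bridgeless cubic graph with uniform $\mu$ and $m=n/2$, Jaeger's balanced valuations [12] give $\mathrm{OPT}=1/2-1/\phi_c(G)$, where $\phi_c$ is the circular flow number. Hardness of exact optimization thus already follows from that of 3-edge-coloring [13]. In the half-integral setting of circular flows, a factor of about 3 is implicit in the odd-edge-connectivity theorem of [2], which builds on Thomassen [14]. General targets also have small cuts that are forced to carry flow, and the relaxation is designed to handle these.

For general targets, tree cut sparsifiers [15, 5] reduce the problem to a laminar family, where optimal rounding is an integral flow problem. The randomized construction in [5] gives the ratio $O(\log n\sqrt{\log\log n})$ quoted in Section 1. We know of no earlier constant ratio. Among the other ingredients, the sets $C_t(S)$ are instances of disjunctive strengthening by split cuts [16]. Lemma 3.2 transfers Karger's tree-packing idea [17] to forests, and the strategy of either rounding or separating is borrowed from [18].
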